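\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathptmx,natbib}

\newtheorem*{prop*}{\normalfont PROPOSITION}
\newtheorem*{lem*}{\normalfont LEMMA}
\newtheorem{cor}{\normalfont COROLLARY}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Es}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tod}{\xrightarrow{D}}
\newcommand{\topr}{\xrightarrow{\rm Pr}}

\title{Elementary asymptotics for peaks-over-threshold inference\\ with scoring rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proper scoring rules allow $r$-Pareto models to be fitted to threshold exceedances. De Fondeville and Davison state that the resulting estimators are asymptotically normal for regularly varying data, and argue from a functional limit theorem for the tail empirical process. We give a short, self-contained proof in which one identity for characteristic functions replaces this theory and also yields consistency. The original statement needs a correction: for every admissible sequence of thresholds it fails for some distribution attracted to a Brown--Resnick model. Under explicit regularity conditions we show that the stated limit holds exactly when the mean gradient of the score is negligible relative to its sampling error. The same argument gives the limit for all threshold sequences after recentring, and, with moment conditions on the limiting model alone, whenever the number of exceedances grows slowly enough.
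\end{abstract}

\section{Introduction}

Models for threshold exceedances are limits, so they are misspecified at any threshold used in practice. This is true of $r$-Pareto processes \citep{DR}, which describe the events for which a risk functional $r$ is large. Their likelihoods involve awkward normalizing constants, and \citet{FD} therefore fit them using proper scoring rules. The Proposition in their Section~3.3 asserts that the classical limit for such estimators \citep[Theorem~4.1]{DMV} survives the misspecification. For $N$ independent copies of a regularly varying vector and the threshold $N/N_u$, it reads
\begin{equation}\label{eq:claim}
\sqrt{N_u}\,(\hth-\theta_0)\tod \mathcal N\{0,K^{-1}J(K^{-1})^T\},\qquad N_u\to\infty,\quad N_u=o(N),
\end{equation}
where $J$ and $K$ are the variance of the gradient and the mean of the Hessian of the score under the limiting model.\footnote{All our comments concern the arXiv version of that paper.}

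Their argument, the only one we know for this statement, rests on results of \citet{HR}, including weak convergence of the tail empirical process in a multivariate Skorokhod space. That process is indexed by complements of rectangles, so further work would be needed to reach an unbounded score, and consistency would have to be proved separately. Moreover, the gradient of the score need not have mean zero at a finite threshold. For this reason \eqref{eq:claim} is false in the generality claimed.

Other routes have been taken in related problems. \citet{Smith} treats univariate exceedances as a sample from their conditional distribution and obtains the bias of the maximum likelihood estimator from the mean score; this is the viewpoint closest to ours. \citet{BDV} avoid empirical processes by coupling univariate exceedances with an exact Pareto sample, which calls for Wasserstein bounds, and \citet{BS} transfer consistency from the limiting model by contiguity. \citet{BO} study scoring rules for a univariate tail index. \citet{HS} prove asymptotic normality of moment estimators for the H\"usler--Reiss model, allowing unknown margins but assuming a second-order condition.

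The purpose of this paper is to prove \eqref{eq:claim}, in exactly those regular cases in which it is true, by the most elementary means. A sum over exceedances has a characteristic function of the form $(1+z_N/N)^N$. Expanding $z_N$ to first order gives a law of large numbers, and expanding it to second order gives a central limit theorem. The textbook argument for M-estimators then applies, with no limiting process, coupling or second-order regular variation. The devices themselves are classical: the expansion is that used in L\'evy's proof of the central limit theorem, the consistency argument goes back to \citet{Wald} and \citet{Jennrich}, and the final Taylor expansion is also used by \citet{FD}. General consistency results for triangular arrays are given by \citet{BST}.

Section~\ref{sec:exc} recalls what regular variation says about exceedances. Section~\ref{sec:inf} states the conditions and results, and Section~\ref{sec:ex} shows by example why the original statement must be amended. The complete proof of the Proposition is in Appendix~\ref{app:prop}, and two corollaries are derived in Appendix~\ref{app:cor}.

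\section{Exceedances of a regularly varying vector}\label{sec:exc}

Let $Y$ be a random vector in $[0,\infty)^I$ with normalized margins, for instance unit Pareto or unit Fr\'echet. Suppose that $Y$ is regularly varying, with a limiting measure $\nu_{\theta_0}$ from a family $\{\nu_\theta:\theta\in\Theta\}$. This means that
$$
u\,\Prob(Y/u\in C)\to\nu_{\theta_0}(C)<\infty,\qquad u\to\infty,
$$
for every Borel set $C$ that is bounded away from the origin and has $\nu_{\theta_0}(\partial C)=0$. The limit is homogeneous of order $-1$.

Let the risk functional $r$ be continuous, nonnegative and homogeneous. Replacing $r$ by a power, we can take its order to be one. Put $A=\{x:r(x)>1\}$ and suppose that $a=\nu_{\theta_0}(A)>0$. The set $A$ is bounded away from the origin, and its boundary is null because $\nu_{\theta_0}\{r>t\}=a/t$ is continuous in $t$. Hence, if $X_u$ has the distribution of $Y/u$ given $r(Y)>u$,
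\begin{equation}\label{eq:weak}
u\,\Prob\{r(Y)>u\}\to a,\qquad X_u\tod P,\qquad u\to\infty,
\end{equation}
where $P$ is the $r$-Pareto vector with distribution $\nu_{\theta_0}(\cdot\cap A)/a$. We use regular variation only through \eqref{eq:weak}.

\section{Inference with proper scoring rules}\label{sec:inf}

\subsection{Generalities}

Let $y^1,\dots,y^N$ be independent copies of $Y$. A sequence of integers $1\leqslant N_u\leqslant N$ is called intermediate if $N_u\to\infty$ and $N_u=o(N)$ as $N\to\infty$. For the threshold $u=N/N_u$, the observed and expected numbers of exceedances are
$$
M=\sum_{n=1}^N\ind\{r(y^n)>u\},\qquad k=N\,\Prob\{r(Y)>u\}\sim aN_u .
$$
In \citet{FD} the symbol $N_u$ both fixes the threshold and denotes the number of exceedances. These uses agree when $a=1$, as for $r(x)=x_1$ or $r(x)=I^{-1}\sum_i x_i$. We normalize by the number of exceedances $M$; if $N_u$ is used instead, the limiting variance must be divided by $a$.

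For a function $f$ on $A$, write
$$
S(f)=\frac1k\sum_{n=1}^N\ind\{r(y^n)>u\}\,f(y^n/u),
$$
so that $S(1)=M/k$. Let $\delta_\theta(x)$ be the score awarded to the $r$-Pareto distribution with parameter $\theta$ when the rescaled exceedance is $x$. The estimator $\hth$ is any measurable maximizer of $S(\delta_\theta)$ over $\Theta$. With dots denoting derivatives in $\theta$, put
$$
J=\Es\{\dot\delta_{\theta_0}(P)\dot\delta_{\theta_0}(P)^T\},\qquad
K=\Es\{\ddot\delta_{\theta_0}(P)\},\qquad V=K^{-1}J(K^{-1})^T .
$$

\subsection{Regularity conditions}

\citet{FD} assume the conditions of \citet[Theorem~4.1]{DMV}, who do not list them but refer to textbooks. We make them explicit as follows.

\begin{enumerate}
\item[(C1)] The set $\Theta\subset\mathbb R^d$ is compact and contains a closed ball $B$ of positive radius centred at $\theta_0$. The expected score $D(\theta)=\Es\{\delta_\theta(P)\}$ has $\theta_0$ as its only maximizer, and $K$ is invertible.

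\item[(C2)] The score $\delta_\theta(x)$ is Borel in $x$, continuous in $\theta\in\Theta$ and twice continuously differentiable in $\theta\in B$. For almost every value $x$ of $P$, the function $\delta$ is jointly continuous at each point of $\Theta\times\{x\}$, and so are $\dot\delta$ and $\ddot\delta$ at each point of $B\times\{x\}$.

\item[(C3)] For some $u_0$, the variables $F(X_u)$, $u\geqslant u_0$, are uniformly integrable, where
$$
F(x)=1+\sup_{\theta\in\Theta}|\delta_\theta(x)|+\|\dot\delta_{\theta_0}(x)\|^2+\sup_{\theta\in B}\|\ddot\delta_\theta(x)\| .
$$
\end{enumerate}

The uniqueness in (C1) holds for a strictly proper score and an identifiable model. Continuity in $x$ enters because \eqref{eq:weak} gives only weak convergence. If the conditions hold only near $\theta_0$, one can take $\Theta=B$ and obtain results for a local maximizer.

Condition (C3) is the usual domination condition, imposed on the distributions actually sampled. For exactly Pareto data it reduces to $\Es\{F(P)\}<\infty$, and it is automatic if $F$ is bounded. Corollary~\ref{cor:slow} covers the weaker reading of the original hypothesis, in which moments are assumed only for $P$.

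\subsection{Asymptotic normality}

The finite threshold affects the limiting distribution through the single vector
$$
b_u=\Es\{\dot\delta_{\theta_0}(X_u)\}.
$$

\begin{prop*}
Suppose that {\rm (C1)--(C3)} hold and let $N_u$ be any intermediate sequence. Then $\hth\topr\theta_0$, $M/N_u\topr a$, and
\begin{equation}\label{eq:limit}
\sqrt M\,(\hth-\theta_0)\tod\mathcal N(0,V)
\end{equation}
if and only if $\sqrt{N_u}\,b_u\to0$. More generally, if $\sqrt k\,b_u\to\beta\in\mathbb R^d$ then the limit is $\mathcal N(-K^{-1}\beta,V)$, and if $\sqrt k\,\|b_u\|\to\infty$ then $\sqrt M\,\|\hth-\theta_0\|\topr\infty$.
\end{prop*}

Since the condition on $b_u$ is necessary, it excludes no case in which the limit holds. It can be removed by centring at the best parameter value for the threshold in use. This is the centring prescribed for misspecified models by \citet{White} and \citet{DMV}.

\begin{cor}\label{cor:all}
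Suppose that {\rm (C1)--(C3)} hold with $\sup_{\theta\in B}\|\dot\delta_\theta\|^2$ in place of $\|\dot\delta_{\theta_0}\|^2$ in $F$, and let $\theta_u$ maximize $\Es\{\delta_\theta(X_u)\}$ over $\Theta$. Then, for every intermediate sequence, $\theta_u\to\theta_0$ and $\sqrt M\,(\hth-\theta_u)\tod\mathcal N(0,V)$.
\end{cor}

Alternatively, one can keep the centre $\theta_0$ and assume nothing about $Y$ beyond regular variation, provided the threshold is high enough.

\begin{cor}\label{cor:slow}
Suppose that {\rm (C1)} and {\rm (C2)} hold and that $\Es\{F(P)\}<\infty$. Then there is a sequence $m_N\to\infty$, depending on the score and on the distribution of $Y$, such that \eqref{eq:limit} holds for every intermediate sequence with $N_u\leqslant m_N$ for large $N$.
\end{cor}

\section{A Brown--Resnick example}\label{sec:ex}

\subsection{Construction}

Take $I=2$ and $r(x)=x_1$, so that $a=1$, and let $\theta$ be the semi-variogram between the two sites. The Brown--Resnick measure $\nu_\theta$ has density \citep{Engelke}
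$$
\lambda_\theta(x)=(4\pi\theta)^{-1/2}(x_1x_2)^{-3/2}\exp\left\{-\frac{L(x)^2}{4\theta}-\frac\theta4\right\},\qquad L(x)=\log(x_2/x_1),\quad x\in(0,\infty)^2,
$$
which is symmetric and homogeneous of order $-3$. Let $\Theta=B=[1/2,3/2]$ and $\theta_0=1$. Then $P$ is distributed as $(U,Ue^G)$, where $U$ is unit Pareto and $G\sim\mathcal N(-1,2)$ is independent of $U$. We use the logarithmic score, which is strictly proper. Omitting terms free of $\theta$,
\begin{equation}\label{eq:log}
\delta_\theta=-\frac{\log\theta}2-\frac\theta4-\frac{L^2}{4\theta},\qquad
\dot\delta_\theta=\frac{L^2-2\theta-\theta^2}{4\theta^2}.
\end{equation}
The axis $x_2=0$ carries no mass, and the score may be set to zero there. We have $\Es(G^2)=3$, $J=-K=1$ and $F\leqslant c(1+L^4)$ for a constant $c$. Thus (C1) and (C2) hold and $\Es\{F(P)\}<\infty$.

To construct data with exact margins we borrow the rejection step of the Metropolis algorithm. Let $T\geqslant1$ be a random variable independent of $(U,G)$, put $\mathcal E=\{\min(U,Ue^G)>T\}$, and set
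$$
Y=(U,Ue^G)\ \text{ on }\mathcal E,\qquad Y=(U,U)\ \text{ on }\mathcal E^c .
$$
The measure $\Prob(Y\in\cdot\,,\mathcal E)$ has the symmetric density $\lambda_1(x)\Prob\{T<\min(x_1,x_2)\}$. Hence $Y$ is exchangeable and both its margins are unit Pareto.

By homogeneity, $u\,\Prob(Y/u\in\cdot\,,\mathcal E)$ has density $\lambda_1(x)\Prob\{T<u\min(x_1,x_2)\}$, which increases to $\lambda_1(x)$ as $u\to\infty$. Given $U>u\geqslant1$, the triple $(U/u,G,T)$ has the unconditional distribution of $(U,G,T)$, so
\begin{equation}\label{eq:rej}
u\,\Prob(Y_i>u,\mathcal E^c)=\Prob\{u\min(U,Ue^G)\leqslant T\}\to0,\qquad i=1,2.
\end{equation}
Therefore $Y$ is regularly varying with limiting measure $\nu_1$, whatever the distribution of $T$.

\subsection{Bias}

The variable $L(X_u)$ is distributed as $G\,\ind\{u\min(U,Ue^G)>T\}$. This is bounded in modulus by $|G|$, so (C3) holds. By \eqref{eq:log},
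$$
-4b_u=\Es\left[G^2\,\ind\{u\min(U,Ue^G)\leqslant T\}\right]\geqslant\Es(G^2)\,\Prob(U\leqslant2)\,\Prob(T\geqslant2u)=\tfrac32\,\Prob(T\geqslant2u).
$$
Now fix any intermediate sequence and put $\epsilon_N=N_u^{-1/4}$. As $\sup_{n\geqslant N}\epsilon_n$ is at most one and decreases to zero, we can choose $T$ with $\Prob(T\geqslant2N)=\sup_{n\geqslant N}\epsilon_n$ for every $N$. Since $u\leqslant N$, it follows that $\sqrt{N_u}\,|b_u|\geqslant\tfrac38N_u^{1/4}$, and the Proposition gives
$$
\sqrt{N_u}\,|\hth-\theta_0|\topr\infty .
$$
Thus no choice of $N_u$ makes \eqref{eq:claim} true throughout the domain of attraction. In particular, the sequence $m_N$ in Corollary~\ref{cor:slow} must depend on the distribution of $Y$.

\subsection{Inconsistency}

Without (C3), even consistency can fail. On $\mathcal E^c$, replace $Y_2$ by a variable $U'$ that is independent of $(U,G,T)$ and distributed as $U$ given $\mathcal E^c$. Exchangeability and \eqref{eq:rej} are preserved, and so are the margins and the limiting measure. Take $\Prob(T\geqslant t)=1/(1+\log t)$ for $t\geqslant1$, and $N_u=\lfloor N^{1/2}\rfloor$.

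An observation with $u<U\leqslant2u\leqslant T$ and $U'\leqslant u^{1/2}$ is an exceedance with $L^2\geqslant(\log u)^2/4$. The number of such observations is binomial, with mean asymptotic to $N_u/(2\log u)\to\infty$. Since $M/N_u\topr1$, the average of $L^2$ over all exceedances tends to infinity in probability. By \eqref{eq:log}, $\Prob(\hth=3/2)\to1$, although $\theta_0=1$.

\section{Discussion}

The asymptotic behaviour of scoring rule estimators for $r$-Pareto models follows from weak convergence of a single exceedance together with uniform integrability. The variance given by \citet{FD} is correct when the error is normalized by the number of exceedances, but regular variation alone does not justify centring at $\theta_0$. If $b_u=O(u^{-\rho})$ for some $\rho>0$, then $N_u=o\{N^{2\rho/(1+2\rho)}\}$ suffices, a restriction familiar from other problems in extremes.

As in the original statement, the dimension is fixed, the threshold is deterministic and the margins are already normalized. Estimating the margins from ranks makes the summands dependent and can alter the variance, and we have not treated that case.

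\begin{thebibliography}{}

\bibitem[Billingsley, 1999]{Bill}
Billingsley, P. (1999). {\em Convergence of Probability Measures}. Wiley, New York, second edition.

\bibitem[Bladt and {\O}hlenschl{\ae}ger, 2026]{BO}
Bladt, M. and {\O}hlenschl{\ae}ger, C. (2026). Scoring rules with normalized upper order statistics for tail inference. arXiv:2603.24122.

\bibitem[Bobbia et~al., 2021]{BDV}
Bobbia, B., Dombry, C., and Varron, D. (2021). The coupling method in extreme value theory. {\em Bernoulli}, 27:1824--1850.

\bibitem[Bobbia and Stoev, 2026]{BS}
Bobbia, B. and Stoev, S. (2026). On the optimal prediction of extreme events. arXiv:2606.26270.

\bibitem[B{\"u}cher et~al., 2025]{BST}
B{\"u}cher, A., Segers, J., and Staud, T. (2025). Consistency of M-estimators for non-identically distributed data: the case of fixed-design distributional regression. arXiv:2511.11067.

\bibitem[Dawid et~al., 2016]{DMV}
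Dawid, A.~P., Musio, M., and Ventura, L. (2016). Minimum scoring rule inference. {\em Scandinavian Journal of Statistics}, 43:123--138.

\bibitem[de~Fondeville and Davison, 2016]{FD}
de~Fondeville, R. and Davison, A.~C. (2016). High-dimensional peaks-over-threshold inference. arXiv:1605.08558, revised June 2017. Journal version: {\em Biometrika}, 105:575--592 (2018).

\bibitem[de~Haan and Resnick, 1993]{HR}
de~Haan, L. and Resnick, S.~I. (1993). Estimating the limit distribution of multivariate extremes. {\em Communications in Statistics. Stochastic Models}, 9:275--309.

\bibitem[Dombry and Ribatet, 2015]{DR}
Dombry, C. and Ribatet, M. (2015). Functional regular variations, Pareto processes and peaks over threshold. {\em Statistics and Its Interface}, 8:9--17.

\bibitem[Engelke et~al., 2015]{Engelke}
Engelke, S., Malinowski, A., Kabluchko, Z., and Schlather, M. (2015). Estimation of H\"usler--Reiss distributions and Brown--Resnick processes. {\em Journal of the Royal Statistical Society, Series B}, 77:239--265.

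\bibitem[Hu and Segers, 2026]{HS}
Hu, S. and Segers, J. (2026). Estimating the H\"usler--Reiss variogram matrix by clipped moments. arXiv:2607.19672.

\bibitem[Jennrich, 1969]{Jennrich}
Jennrich, R.~I. (1969). Asymptotic properties of non-linear least squares estimators. {\em Annals of Mathematical Statistics}, 40:633--643.

\bibitem[Smith, 1987]{Smith}
Smith, R.~L. (1987). Estimating tails of probability distributions. {\em Annals of Statistics}, 15:1174--1207.

\bibitem[Wald, 1949]{Wald}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. {\em Annals of Mathematical Statistics}, 20:595--601.

\bibitem[White, 1982]{White}
White, H. (1982). Maximum likelihood estimation of misspecified models. {\em Econometrica}, 50:1--25.

\end{thebibliography}

\appendix

\section{Proof of the Proposition}\label{app:prop}

We use L\'evy's continuity theorem, the continuous mapping theorem and Slutsky's lemma. We also use the fact that if uniformly integrable variables converge in distribution, then the limit is integrable and the means converge to its mean \citep[Theorem~3.5]{Bill}.

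\begin{lem*}
Let $f_N$ be vector-valued Borel functions such that $f_N(X_u)\tod W$.
\begin{enumerate}
\item[\rm(a)] If $\|f_N(X_u)\|$ is uniformly integrable, then $S(f_N)\topr\Es(W)$.
\item[\rm(b)] If $\|f_N(X_u)\|^2$ is uniformly integrable and $\Es\{f_N(X_u)\}=0$, then $\sqrt k\,S(f_N)\tod\mathcal N\{0,\Es(WW^T)\}$.
\end{enumerate}
\end{lem*}

\begin{proof}
Fix a vector $t$ and put $\xi_N=t^Tf_N(X_u)$ and $\xi=t^TW$. Each of the $N$ independent terms of $k\,t^TS(f_N)$ is a copy of $\xi_N$ with probability $k/N$ and is otherwise zero. So, for real $s$,
$$
\Es\exp\{{\rm i}sk\,t^TS(f_N)\}=(1+z_N/N)^N,\qquad z_N=k\,\Es(e^{{\rm i}s\xi_N}-1).
$$
For (a), take $s=1/k$. The variables $k(e^{{\rm i}s\xi_N}-1)$ are bounded in modulus by $|\xi_N|$ and converge in distribution to ${\rm i}\xi$, so $z_N\to{\rm i}\,\Es(\xi)$. For (b), take $s=1/\sqrt k$. The variables $k(e^{{\rm i}s\xi_N}-1-{\rm i}s\xi_N)$ have mean $z_N$, are bounded in modulus by $\xi_N^2/2$ and converge in distribution to $-\xi^2/2$, so $z_N\to-\Es(\xi^2)/2$. In each case $(1+z_N/N)^N\to\exp(\lim z_N)$, which is the required characteristic function.
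\end{proof}

By \eqref{eq:weak} and (C3), part (a) applies to any fixed Borel function $f$ that is continuous at almost every value of $P$ and bounded in modulus by a multiple of $F$. It gives $S(f)\topr\Es\{f(P)\}$. In particular $S(1)=M/k\topr1$, so $M/N_u\topr a$. Suprema over compact parameter sets preserve the continuity in (C2), so $F$ is itself such a function and $\Es\{F(P)\}<\infty$.

\paragraph{Consistency.}
Let $g$ be $\delta$ with $H=\Theta$, or an entry of $\ddot\delta$ with $H=B$. Let $H_\epsilon\subset H$ be a finite $\epsilon$-net, and put
$$
\Delta(\theta)=|S(g_\theta)-\Es\{g_\theta(P)\}|,\qquad
\omega_\epsilon(x)=\sup\{|g_\theta(x)-g_{\theta'}(x)|:\theta,\theta'\in H,\ \|\theta-\theta'\|\leqslant\epsilon\}.
$$
Part (a) applies to each $g_\theta$ and to $\omega_\epsilon\leqslant2F$, so
\begin{equation}\label{eq:net}
\sup_H\Delta\ \leqslant\ \max_{H_\epsilon}\Delta+S(\omega_\epsilon)+\Es\{\omega_\epsilon(P)\}\ \topr\ 2\,\Es\{\omega_\epsilon(P)\}.
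\end{equation}
The limit tends to zero with $\epsilon$ by dominated convergence. Hence $\sup_H\Delta\topr0$, and $\Es\{g_\theta(P)\}$ is continuous in $\theta$. Taking $g=\delta$ and using $S(\delta_{\hth})\geqslant S(\delta_{\theta_0})$, we get
\begin{equation}\label{eq:cons}
0\leqslant D(\theta_0)-D(\hth)\leqslant2\sup_\Theta\Delta\topr0 .
\end{equation}
As $D$ is continuous on a compact set and has the unique maximizer $\theta_0$, it follows that $\hth\topr\theta_0$.

\paragraph{Limiting distribution.}
With probability tending to one $\hth$ is interior to $B$, and then
\begin{equation}\label{eq:taylor}
0=S(\dot\delta_{\hth})=S(\dot\delta_{\theta_0})+\widehat K(\hth-\theta_0),\qquad
\widehat K=\int_0^1S\big(\ddot\delta_{\theta_0+s(\hth-\theta_0)}\big)\,ds .
\end{equation}
Consistency and \eqref{eq:net} for the entries of $\ddot\delta$ give $\widehat K\topr K$. Rearranging \eqref{eq:taylor},
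\begin{equation}\label{eq:main}
-\widehat K\sqrt k\,(\hth-\theta_0)=\sqrt k\,S(\dot\delta_{\theta_0}-b_u)+S(1)\,\sqrt k\,b_u .
\end{equation}
By the mean value inequality, $\|\dot\delta_\theta\|$ is bounded on $B$ by a multiple of $F$. We may therefore differentiate $D$ under the expectation at its maximizer, and
$$
b_u\to\Es\{\dot\delta_{\theta_0}(P)\}=\dot D(\theta_0)=0.
$$
Part (b) with $f_N=\dot\delta_{\theta_0}-b_u$ now shows that the first term on the right of \eqref{eq:main} converges in distribution to $\mathcal N(0,J)$.

Recall that $S(1)=M/k\topr1$. If $\sqrt k\,b_u\to\beta$, then \eqref{eq:main} gives $\sqrt M(\hth-\theta_0)\tod\mathcal N(-K^{-1}\beta,V)$, and $\beta=0$ gives \eqref{eq:limit}. If $\sqrt k\,\|b_u\|\to\infty$, then \eqref{eq:main} gives $\sqrt M\|\hth-\theta_0\|\topr\infty$. Finally, if $\sqrt k\,b_u\not\to0$, then along some subsequence it either has a nonzero limit or tends to infinity in norm, and \eqref{eq:limit} fails along that subsequence. Since $k\sim aN_u$, the proof is complete. \qed

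\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Relations \eqref{eq:net} and \eqref{eq:cons} remain true with $\Es\{f(X_u)\}$ in place of $S(f)$ and $\theta_u$ in place of $\hth$. Thus $\theta_u\to\theta_0$. For large $u$ the point $\theta_u$ is interior to $B$, so $\Es\{\dot\delta_{\theta_u}(X_u)\}=0$. By (C2), $\dot\delta_{\theta_u}(X_u)\tod\dot\delta_{\theta_0}(P)$, and part (b) of the Lemma gives $\sqrt k\,S(\dot\delta_{\theta_u})\tod\mathcal N(0,J)$. The result follows from \eqref{eq:taylor} with $\theta_u$ in place of $\theta_0$, for which again $\widehat K\topr K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:slow}]
The identity $\Es\{\dot\delta_{\theta_0}(P)\}=0$ requires only (C1), (C2) and $\Es\{F(P)\}<\infty$. For each integer $j\geqslant1$, dominated convergence therefore provides a number $c_j$, not an atom of $F(P)$, such that the function $h_j=\ind\{F\leqslant c_j\}$ satisfies
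\begin{equation}\label{eq:trunc}
\Es\{1-h_j(X)\}+\big\|\Es\{h_j(X)\dot\delta_{\theta_0}(X)\}\big\|+\big|\Es\{h_j(X)F(X)\}-\Es\{F(P)\}\big|<j^{-2}
\end{equation}
for $X=P$. The three functions of $X$ are bounded and are continuous at almost every value of $P$. By \eqref{eq:weak}, there are thus $1\leqslant u_1\leqslant u_2\leqslant\cdots$ such that \eqref{eq:trunc} holds for $X=X_u$ whenever $u\geqslant u_j$. For $N\geqslant u_1$ put $m_N=\max\{j:ju_j\leqslant N\}$, which tends to infinity.

Let $j=N_u\leqslant m_N$, so that $u=N/j\geqslant u_j$, and discard the exceedances with $F(y^n/u)>c_j$. Their expected number is at most $kj^{-2}\to0$, so with probability tending to one neither $M$ nor $\hth$ changes. The retained exceedances have expected number $k'\sim k$ and are distributed as $X'_N$, which is $X_u$ conditioned on $F(X_u)\leqslant c_j$. By \eqref{eq:weak} and \eqref{eq:trunc},
$$
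X'_N\tod P,\qquad \Es\{F(X'_N)\}\to\Es\{F(P)\},\qquad \sqrt{k'}\,\Es\{\dot\delta_{\theta_0}(X'_N)\}\to0 .
$$
Nonnegative integrable variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable \citep[Theorem~3.6]{Bill}. This applies to $F(X'_N)$. Appendix~\ref{app:prop} therefore holds for the retained exceedances, with $(X'_N,k')$ in place of $(X_u,k)$, and gives \eqref{eq:limit}.
\end{proof}

\end{document}
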